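\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of concentration for circulant\\ Johnson-Lindenstrauss embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page proof of the concentration theorem of Zhang and Cheng for
Gaussian circulant Johnson-Lindenstrauss (JL) embeddings. It uses neither matrix
concentration inequalities nor the Fourier transform. A termwise comparison with
one scalar Gaussian variable controls the spectrum of the relevant covariance
matrix, and one Chernoff estimate then gives both tails. The constants in the
exponents are preserved, and the factor $d+k$ in the exceptional probability
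improves to $2k$, so that the ambient dimension $d$ drops out of the bounds.
We also treat subgaussian generating vectors.
\end{abstract}

\section{Introduction}

According to the Johnson-Lindenstrauss lemma \cite{JL}, any $n$ points of $\R^d$
can be mapped linearly into dimension $k=O(\epsilon^{-2}\log n)$ while their
squared distances change by a factor between $1-\epsilon$ and $1+\epsilon$.
Hinrichs and Vyb\'{\i}ral \cite{HV} proposed a map that is fast to apply.
Up to the normalization $1/\sqrt{k}$, it is
\begin{equation}\label{def}
f(x)=M_{a,k}D_\varkappa x,\qquad
M_{a,k}=(a_{l-j})_{0\le j<k,\ 0\le l<d},\qquad
D_\varkappa=\operatorname{diag}(\varkappa_0,\dots,\varkappa_{d-1}).
\end{equation}
Indices are read modulo $d$, the $\varkappa_l$ are independent uniform signs, and
$a\in\R^d$ is a random vector independent of $\varkappa$. We write $\PP_a$ and
$\E_a$ for probability and expectation when the signs are held fixed.

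The dimension $k=O(\epsilon^{-2}\log^3 n)$ was shown to suffice in \cite{HV}.
Vyb\'{\i}ral \cite{Vyb} lowered it to $O(\epsilon^{-2}\log^2 n)$ for complex
Gaussian $a$ and $n\ge d$. Restricted isometry methods \cite{KW,KMR} exchange the
second factor $\log n$ for a power of $\log d$. For Bernoulli $a$ and large $d$,
Freksen and Larsen \cite{FL} showed that the order $\epsilon^{-2}\log^2 n$ is
necessary. Our subject is the main theorem of Zhang and Cheng.

\begin{theorem}[{\cite[Theorem 2]{ZC}}]\label{old}
Let $1\le k\le d$, $n\ge2$, $\epsilon\in(0,\frac12)$ and $\tau,\delta>0$.
Fix a unit vector $x\in\R^d$ and let $a\sim N(0,I_d)$. Outside a set of signs
$\varkappa$ of probability at most $(d+k)e^{-\tau\log^\delta n/2}$, each of
\[
\PP_a\big(\|f(x)\|_2^2\ge(1+\epsilon)k\big)\quad\text{and}\quad
\PP_a\big(\|f(x)\|_2^2\le(1-\epsilon)k\big)
\]
is at most $\exp\big(-k\epsilon^2/(8\tau\log^\delta n)\big)$.
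\end{theorem}

The arguments in \cite{Vyb} and \cite{ZC} write $f(x)=Ya$, bound the operator norm
$\|Y\|$, and finish with the two Laurent-Massart inequalities \cite{LM}.
The difficulty lies in the norm bound. Vyb\'{\i}ral completes $Y$ to a square
matrix, passes to the Fourier transform, estimates the real and imaginary part of
each coefficient, and takes a union bound over $d$ frequencies. His constants do
not give Theorem~\ref{old}. Zhang and Cheng compute two matrix variances and
apply Tropp's inequality for matrix Rademacher series
\cite[Corollary 4.2]{Tro1}, whose proof there rests on Lieb's concavity theorem.
More elementary routes to inequalities of that kind exist \cite{Oli,Tro2}, but
they still need trace inequalities to handle noncommuting factors.
Here we need only that a $k\times k$ matrix of norm at most one has trace at most
$k$. Table~\ref{tab} compares the arguments.

\begin{table}[ht]
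\centering
\begin{tabular}{c|c|c}\hline
work & method for $\|Y\|$ & bound on $\PP(\|Y\|^2>K)$\\\hline
\cite{Vyb} & Fourier transform and Hoeffding bounds & $4d\,e^{-K/4}$\\\hline
\cite{ZC} & matrix concentration & $(d+k)\,e^{-K/2}$\\\hline
this paper & expansion of a trace & $2k\,e^{-3K/8}$\\\hline
\end{tabular}
\caption{Spectral estimates for circulant JL embeddings. The gap between the
rates $3/8$ and $1/2$ is recovered in Step 3 of the proof.}\label{tab}
\end{table}

\subsection{Main results}

We prove the following slightly stronger statement.

\begin{theorem}[Main result]\label{main}
Let $1\le k\le d$, $\epsilon\in(0,\frac12)$ and $L>0$. Fix a unit vector
$x\in\R^d$, let $a\sim N(0,I_d)$, and define $f$ by \eqref{def}. Outside a set
of signs $\varkappa$ of probability at most $2ke^{-L/2}$,
\begin{equation}\label{up}
\PP_a\big(\|f(x)\|_2^2\ge(1+\epsilon)k\big)\le\exp\Big(-\frac{k\epsilon^2}{8L}\Big)
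\end{equation}
and
\begin{equation}\label{low}
\PP_a\big(\|f(x)\|_2^2\le(1-\epsilon)k\big)\le\exp\Big(-\frac{k\epsilon^2}{8L}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Since $2k\le d+k$, the choice $L=\tau\log^\delta n$ gives Theorem~\ref{old} for
all values of its parameters.
\end{remark}

The proof is self-contained, but its ideas have precedents. The identity
$f(x)=Ya$ is from \cite{Vyb}, and the expression of $Y$ as a Rademacher series is
from \cite{ZC}. Comparing signs with Gaussians term by term is the classical
proof of Khintchine's inequality for even moments; for traces of matrix sums,
such expansions go back to Tomczak-Jaegermann \cite{TJ}. Our last step is the
upper-tail computation of Sanandaji, Vincent and Wakin \cite[Lemma 2]{SVW}, which
we run with a parameter of either sign. What we add is the observation that the
crudest estimate of the expanded trace already gives Theorem~\ref{old} with its
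exact constants, and removes $d$.

For finite point sets we obtain the following consequence.

\begin{corollary}\label{cor}
Let $x^1,\dots,x^n\in\R^d$, $\epsilon\in(0,\frac12)$ and $a\sim N(0,I_d)$.
If $16\epsilon^{-2}\log(6n^2)\log(6kn^2)\le k\le d$, then with probability at
least $2/3$ all pairs $i,j$ satisfy
\[
(1-\epsilon)\|x^i-x^j\|_2^2\le\tfrac1k\|f(x^i)-f(x^j)\|_2^2
\le(1+\epsilon)\|x^i-x^j\|_2^2 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $L=2\log(6kn^2)$ to each of the at most $n^2/2$
normalized nonzero differences. The total failure probability is at most
$n^2\big(ke^{-L/2}+e^{-k\epsilon^2/(8L)}\big)\le\frac16+\frac16$.
\end{proof}

\begin{remark}
In Theorems~\ref{old} and~\ref{main} the exceptional set of signs depends on $x$,
so a union bound has to count it once for every pair of points. The probability
stated in \cite[Corollary 1]{ZC} counts it only once in total. We make no claim
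about that corollary.
\end{remark}

\subsection{Extension}

The spectral estimate does not involve $a$, so it also applies to other
generating vectors, such as Bernoulli vectors. The next result is not needed for
Theorem~\ref{main}.

\begin{theorem}\label{sub}
In Theorem~\ref{main}, suppose instead that the $a_i$ are independent, with
$\E a_i^2=1$ and $\E e^{ta_i}\le e^{t^2/2}$ for all $t\in\R$. Outside a set of
signs of probability at most $2ke^{-L/2}$, inequality \eqref{up} holds and
\begin{equation}\label{sublow}
\PP_a\big(\|f(x)\|_2^2\le(1-\epsilon)k\big)\le\exp\Big(-\frac{k\epsilon^2}{16L}\Big).
\end{equation}
\end{theorem}

\begin{remark}
For $L=\tau\log^\delta n$ these exponents contain $\log^\delta n$, where
\cite[Theorem 3]{ZC} has $\log^{2\delta}n$. The normalization $\E a_i^2=1$ is not
stated there. Some such condition is necessary for the lower tail, as $a=0$ shows.
\end{remark}

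\section{Proof of Theorem \ref{main}}

There are three steps. We first express $\|f(x)\|_2^2$ through the eigenvalues of
a covariance matrix that depends only on the signs and on $x$. We then bound
these eigenvalues, and finally estimate the two tails together. Throughout,
$g,g_0,g_1,\dots$ are independent standard normal variables, and $K=4L/3$.
We use the Gaussian integral
\begin{equation}\label{gauss}
\E e^{sg^2/2}=(1-s)^{-1/2},\qquad s<1 .
\end{equation}

\textbf{Step 1: Decoupling.}
Define $B_l:\R^d\to\R^k$ by $B_lv=(v_l,v_{l-1},\dots,v_{l-k+1})^T$. This map
selects $k$ distinct coordinates, so $\|B_l\|=1$. Column $l$ of $M_{a,k}$ is
$B_la$, and therefore
\[
f(x)=Ya,\qquad Y=\sum_{l=0}^{d-1}\varkappa_lx_lB_l .
\]
Each row of $Y$ is a cyclic shift of the unit vector $D_\varkappa x$. Hence the
eigenvalues $\mu_1,\dots,\mu_k\ge0$ of $YY^T$ sum to $k$. For fixed signs we
have $f(x)\sim N(0,YY^T)$, so $Q:=\|f(x)\|_2^2$ is distributed as
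$\sum_j\mu_jg_j^2$.

\medskip
\textbf{Step 2: Spectral estimate.}
On average, the moments of the $\mu_j$ are dominated by those of $g^2$.

\begin{lemma}\label{mom}
For every integer $m\ge1$ we have $\E\sum_j\mu_j^m\le k\,\E g^{2m}$.
\end{lemma}

\begin{proof}
For any indices $l_1,\dots,l_{2m}$,
\[
0\le\E\prod_{i=1}^{2m}\varkappa_{l_i}x_{l_i}\le\E\prod_{i=1}^{2m}g_{l_i}x_{l_i}.
\]
Indeed, both expectations vanish if some index occurs an odd number of times.
Otherwise the first equals $\prod_ix_{l_i}\ge0$, and the second is this number
multiplied by even moments of $g$, each of which is at least $1$.
Also, $B_{l_1}B_{l_2}^T\cdots B_{l_{2m-1}}B_{l_{2m}}^T$ is a $k\times k$ matrix
of norm at most $1$, so its trace is at most $k$. Thus
\begin{align*}
\E\tr\big((YY^T)^m\big)
&=\sum_{l_1,\dots,l_{2m}}\Big(\E\prod_{i=1}^{2m}\varkappa_{l_i}x_{l_i}\Big)
  \tr\big(B_{l_1}B_{l_2}^T\cdots B_{l_{2m-1}}B_{l_{2m}}^T\big)\\
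&\le k\sum_{l_1,\dots,l_{2m}}\E\prod_{i=1}^{2m}g_{l_i}x_{l_i}
 =k\,\E\Big(\sum_lg_lx_l\Big)^{2m}=k\,\E g^{2m}.\qedhere
\end{align*}
\end{proof}

Summing the exponential series and using \eqref{gauss} gives
$\E\sum_je^{3\mu_j/8}\le k\,\E e^{3g^2/8}=2k$. By Markov's inequality,
\begin{equation}\label{spec}
\PP\big(\max_j\mu_j>K\big)\le2ke^{-3K/8}=2ke^{-L/2}.
\end{equation}

\textbf{Step 3: Concentration.}
Fix signs for which all $\mu_j\le K$. Let $h=\epsilon$ for \eqref{up} and
$h=-\epsilon$ for \eqref{low}, and put $s=h/(1+h)<1$. In both cases the event to
be estimated is $\{sQ\ge hk\}$. Concavity of the logarithm gives
$1-s\theta\ge(1-s)^\theta$ for $0\le\theta\le1$. Since $\sum_j\mu_j=k$, it follows
from \eqref{gauss} that
\begin{equation}\label{mgf}
\E_ae^{sQ/(2K)}=\prod_j\Big(1-\frac{s\mu_j}{K}\Big)^{-1/2}
\le(1-s)^{-k/(2K)}=(1+h)^{k/(2K)}.
\end{equation}
For $|h|\le\frac12$ we have $h-\log(1+h)=\int_0^h\frac{u}{1+u}\,du\ge h^2/3$.
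Markov's inequality now yields
\[
\PP_a(sQ\ge hk)\le\exp\Big(-\frac{k}{2K}\big(h-\log(1+h)\big)\Big)
\le\exp\Big(-\frac{k\epsilon^2}{6K}\Big)=\exp\Big(-\frac{k\epsilon^2}{8L}\Big).
\]
Together with \eqref{spec}, this proves Theorem~\ref{main}, and hence
Theorem~\ref{old}.\qed

\begin{remark}
Matrix concentration inequalities are designed to replace a sum of squared norms
by a smaller matrix variance. For the series $Y$ the two coincide:
$\sum_lx_l^2\|B_l\|^2=1=\|\sum_lx_l^2B_lB_l^T\|$. This is why Lemma~\ref{mom} can
afford to ignore the order of the factors.
\end{remark}

\section{Proof of Theorem \ref{sub}}

The identities $Q=\|Ya\|_2^2$ and $\sum_j\mu_j=k$ and the estimate \eqref{spec}
do not depend on the law of $a$. Fix signs for which all $\mu_j\le K=4L/3$.
We treat the two tails separately.

\medskip
\textbf{Part A: The upper tail \eqref{up}.}
We linearize the square with a Gaussian vector, as in \cite{HKZ}. Let
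$z\sim N(0,I_k)$ be independent of $a$. For $0\le t<1/K$,
\[
\E_ae^{tQ/2}=\E_z\E_ae^{\sqrt t\,\langle Y^Tz,a\rangle}
\le\E_ze^{t\|Y^Tz\|_2^2/2}=\prod_j(1-t\mu_j)^{-1/2}.
\]
With $t=s/K$, the bound \eqref{mgf} therefore remains true for $h=\epsilon$,
and Step 3 gives \eqref{up}.

\medskip
\textbf{Part B: The lower tail \eqref{sublow}.}
Write $Y^TY=\Delta+H$, where $\Delta$ is diagonal and $H$ has zero diagonal.
Then $\tr\Delta=k$, and the Frobenius norms satisfy
\[
\|\Delta\|_F^2+\|H\|_F^2=\sum_j\mu_j^2\le Kk .
\]
Both $Y^TY$ and $\Delta$ lie between $0$ and $KI_d$ in the semidefinite order.
So the eigenvalues $\nu_i$ of $H$ lie in $[-K,K]$, and they sum to zero.
Put $t=\epsilon/(3K)$.

Expanding $\E e^{ua_i}\le e^{u^2/2}$ at $u=0$ and using $\E a_i^2=1$ gives
$\E a_i=\E a_i^3=0$ and $\E a_i^4\le3$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
\begin{equation}\label{diag}
\E_ae^{-ta^T\Delta a}\le\prod_i\Big(1-t\Delta_{ii}+\tfrac32t^2\Delta_{ii}^2\Big)
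\le\exp\Big(-tk+\tfrac32t^2\|\Delta\|_F^2\Big).
\end{equation}

The form $a^THa$ is affine in each coordinate. Conditioning on the other
coordinates thus shows that replacing one $a_i$ by an independent standard normal
variable cannot decrease $\E e^{-ta^THa}$; a comparison of this kind is used in
\cite{Zie}. We replace all the coordinates in turn and apply \eqref{gauss}:
\begin{equation}\label{off}
\E_ae^{-ta^THa}\le\prod_i(1+2t\nu_i)^{-1/2}\le\exp\Big(\tfrac32t^2\|H\|_F^2\Big).
\end{equation}
The last inequality uses $\sum_i\nu_i=0$, $|2t\nu_i|\le\frac13$, and
$u-\log(1+u)\le\frac34u^2$ for $|u|\le\frac13$.

By the Cauchy-Schwarz inequality, \eqref{diag} and \eqref{off} give
$\E_ae^{-tQ/2}\le\exp(-\frac12tk+\frac34t^2Kk)$. Hence
\[
\PP_a\big(Q\le(1-\epsilon)k\big)\le\exp\Big(-\tfrac12t\epsilon k+\tfrac34t^2Kk\Big)
=\exp\Big(-\frac{k\epsilon^2}{12K}\Big)=\exp\Big(-\frac{k\epsilon^2}{16L}\Big),
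\]
which is \eqref{sublow}.\qed

\end{document}
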